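# Limits of distributed adaptation over all feature bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for adaptive control that must hold for every bounded feature basis are studied. The system is control affine and evolves in discrete time. Its uncertainty is matched and linearly parametrized, its input matrix has full column rank, and its state is measured without noise. For any hard constraints and nonnegative lower semicontinuous stage cost, the best such guarantee over all deterministic controllers is shown to equal the value of a game that contains no features. This value is attained by an agent that stores only its weights, together with a centralized controller that never sees the basis. Adaptation is then compared with robust control for linear nominal dynamics, symmetric convex constraints and a control authority that covers the uncertainty. With $d$ states and a fixed number of inputs, the uncertainty tolerable for every basis of $q$ features exceeds the robust margin by at most a factor of order $d/\sqrt{\min\{q,d\}}$. An example attains this order.

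## I. Introduction

The coordinator of a team of agents often knows their nominal dynamics but not the disturbances acting on them. Each agent may describe its own disturbance with its own features, and the coordinator should not have to be redesigned when those features change. The useful guarantees are therefore the ones that hold for every feature basis.

Mishra, Wang, Gazzola and Chowdhary [1] give a guarantee of this kind. Their agents cancel a matched uncertainty $W\phi(x)$ by a normalized gradient law, and a centralized tube-based model predictive controller (MPC) [2] enforces the constraints. The basis enters their bounds only through a bound $\delta_\phi$ on its norm. The design reserves at least $2\|W\|_F\delta_\phi$ of the control authority for adaptation. It also sizes the tube as if the cancellation error were an arbitrary bounded signal, so it certifies no more uncertainty than robust control can tolerate. We ask how much a different update law, more memory, or full centralization could add.

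Later adaptive MPC schemes give sufficient conditions in broader settings, including unmatched uncertainty [3] and noise [4]. Minimax adaptive control [5] asks for optimality. Exact solutions are known for particular linear systems and criteria, such as a quadratic criterion with an unknown input vector [6] and the peak of a scalar system with an unknown pole [7]. The closest optimality results that are uniform in the number of features concern prediction: gradient laws are worst-case optimal for the sum of squared errors [8], [9]. In those results the regressors are external signals. In a control loop they are a known function of the state, so the controller can anticipate and influence them. Moreover, hard constraints are not a quadratic criterion. We know of no earlier exact solution in this setting, or of a sharp comparison with robust control in terms of the number of features.

This article proves two results, both for deterministic controllers with exact state measurements.

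*(a)* For nonlinear systems, we determine the best guarantee that holds for every basis. The architecture of [1] attains it with a different update law, a minimax centralized controller and one additional transmitted scalar. The adaptive component then needs at most half the authority reserved in [1].

*(b)* Consider linear nominal dynamics with $m$ inputs, symmetric convex constraints and enough authority to cancel the uncertainty. The uncertainty tolerable for every basis of $q$ features is at most $140\,m^{3/2}d/\sqrt{\min\{q,d\}}$ times the robust margin. For fixed $m$, the dependence on $d$ and $q$ is sharp. In particular, a guarantee that ignores the number of features can improve on robust control by order $\sqrt d$ and no more.

Section II formulates the problem. Sections III and IV treat the agent and the centralized controller. Section V contains the algorithm and the main theorems, Section VI gives examples, and Section VII closes the article. The lemmas are proved in the appendix.

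## II. Problem setup

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm and $A^\dagger$ for the pseudo-inverse. The closed unit ball of $\mathbb R^n$ is $\mathbb B^n$, and $\mathbf e_i$ is a standard basis vector. A convex body is a compact convex set with nonempty interior. Symmetry always means symmetry about the origin.

Consider the system

$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+W\phi(x_t)\big),\tag{1}$$

where

- (1-a) $x_t\in\mathbb R^d$ is measured exactly, and $u_t\in\mathbb U:=\{u\in\mathbb R^m:\|u\|_\infty\le u_{\max}\}$ with $u_{\max}>0$;
- (1-b) $f$ and $g$ are known and continuous, and $g(x)\in\mathbb R^{d\times m}$ has rank $m$ for every $x$;
- (1-c) the *feature basis* $\phi:\mathbb R^d\to\mathbb B^q$ is a known smooth map;
- (1-d) $W\in\mathbb R^{m\times q}$ is constant and unknown, and $\|W\|_F\le\rho$ for a known $\rho>0$.

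We have scaled $\delta_\phi$ to one, so $\rho$ plays the role of $\|W\|_F\delta_\phi$ in [1].

A *controller* is any sequence of deterministic maps $u_t=\pi_t(x_0,\dots,x_t)\in\mathbb U$. It may be designed for the particular basis, and its memory and computation are unrestricted. Let $c:\mathbb R^d\times\mathbb U\to[0,\infty]$ be a lower semicontinuous stage cost. A closed state constraint $\mathcal X$ is imposed by setting $c=\infty$ outside it. The best cost bound that holds for every basis is

$$J^\star(x_0,\rho):=\sup_{q,\phi}\ \inf_\pi\ \sup_{\|W\|_F\le\rho}\ \sum_{t=0}^\infty c(x_t,u_t).\tag{2}$$

We call $\rho$ *$q$-tolerable* if, for every basis of $q$ features, some controller keeps $x_t\in\mathcal X$ for all $t$ and all $\|W\|_F\le\rho$, starting from $x_0=0$. The *robust margin* $w_{\rm rob}$ is the supremum of those $w$ for which some controller does the same when $W\phi(x_t)$ is replaced by an arbitrary sequence with $\|w_t\|\le w$.

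**Problem Statement 1.** Determine $J^\star$, decide whether distributed adaptation attains it, and find how far a $q$-tolerable $\rho$ can exceed $w_{\rm rob}$.

As in [1], we present the analysis for one agent and write $u_t=u_t^a+u_t^m$. The agent computes $u^a_t=K_t\phi(x_t)$, and the centralized controller supplies $u_t^m$. The cancellation error

$$\tilde u_t:=(K_t+W)\phi(x_t)=g(x_t)^\dagger\big(x_{t+1}-f(x_t)\big)-u_t^m\tag{3}$$

is known to both at time $t+1$.

## III. Adaptive agent

Let $P_t:=K_t^\dagger K_t$ be the orthogonal projection onto the row space of $K_t$. Put $\nu_t:=(I-P_t)\phi(x_t)$ and $\sigma_t:=\|\nu_t\|$. Starting from $K_0=\mathbf 0$, we use the update

$$K_{t+1}=K_t-\frac{\tilde u_t\nu_t^\top}{\sigma_t^2}\tag{4}$$

if $\sigma_t>0$, and $K_{t+1}=K_t$ otherwise. The agent thus moves its weights only in directions orthogonal to the present ones. This is a version of Haugazeau's projection method [10], [11] for linear equations. Our claim concerns its optimality in closed loop.

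Define $G_t:=K_tK_t^\top$ and $\xi_t:=\tilde u_t/\sigma_t$, with $\xi_t:=0$ if $\sigma_t=0$.

**Lemma 1.** *Under (4), for every $t$,*

$$\tilde u_t=\sigma_t\xi_t,\qquad G_{t+1}=G_t+\xi_t\xi_t^\top\preceq WW^\top,$$

*and $-u_t^a=G_t^{1/2}\eta_t$ for some $\eta_t$ with $\|\eta_t\|^2+\sigma_t^2\le1$. In particular, $\|u_t^a\|\le\|W\|$ and $\sum_t\tilde u_t\tilde u_t^\top\preceq WW^\top$.*

*Remark 1.* For the law of [1], the factor two in the bound on $u_t^a$ cannot be lowered for arbitrary feature sequences. Take $m=1$ and $q=2$. Repeating a unit feature drives $K_t+W$ to its projection on the orthogonal line. Turning this line $N$ times by $\pi/N$ brings $K_t+W$ close to $-\cos^N(\pi/N)W$. For large $N$, the weight $K_t$ is then close to $-2W$. The law (4) removes the factor two without using a prior bound on $W$.

Our lower bounds use bases in which a very small uncertainty in the next state makes the next feature unpredictable.

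**Lemma 2.** *Let $\mathcal N\subset\mathbb B^q$ be finite, and let $\phi_0\in\mathbb B^q$, $x_0\in\mathbb R^d$ and $l>0$. There is a feature basis with $\phi(x_0)=\phi_0$ that takes every value in $\mathcal N$ on every segment of length at least $2l$.*

## IV. Centralized controller

### A. A game without features

Lemma 1 suggests a game with state $(x,G,r)$, where $G\succeq0$ is an $m\times m$ matrix and $r\ge0$. The matrix records what has been learnt, and $r$ bounds what remains. Each step has three moves.

1. Nature announces an *admissible* pair $(p,\sigma)$. This means that $\sigma\ge0$ and $p=G^{1/2}\eta$ with $\|\eta\|^2+\sigma^2\le1$.
2. The controller chooses $u\in\mathbb U$.
3. Nature chooses $\xi\in r\mathbb B^m$.

The next state is

$$x^+=f(x)+g(x)(u+p+\sigma\xi),\qquad G^+=G+\xi\xi^\top,\qquad r^+=\sqrt{r^2-\|\xi\|^2}.\tag{5}$$

Define the Bellman operator and the value function by

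$$(\mathcal TF)(x,G,r):=\sup_{(p,\sigma)}\ \inf_{u}\ \sup_{\xi}\ \big[c(x,u)+F(x^+,G^+,r^+)\big],\qquad V:=\lim_{n\to\infty}\mathcal T^n0 .$$

Neither $q$ nor $\phi$ appears in this definition. Fix finite continuous costs $0\le c_n\uparrow c$, which exist by lower semicontinuity. Let $\mathcal T_n$ be the operator with $c_n$ in place of $c$.

**Lemma 3.** *Every function $\mathcal T_n^j0$ is continuous, and $V=\sup_n\mathcal T_n^n0$. For every state and every admissible $(p,\sigma)$, some $u\in\mathbb U$ satisfies*

$$c(x,u)+V(x^+,G^+,r^+)\le V(x,G,r)\quad\text{for all }\xi\in r\mathbb B^m.\tag{6}$$

**Lemma 4.** *For every $\gamma<V(x_0,\mathbf 0,\rho)$, there is a feature basis for which every controller incurs a cost greater than $\gamma$ for some $W$ with $\|W\|_F\le\rho$.*

### B. Absorbing persistent disturbances

To compare adaptation with robust control, we will turn an adaptive controller into a robust one. An adaptive controller withstands a short burst of arbitrary disturbances, but its response need not decay. The responses to successive bursts therefore cannot simply be added. We get around this by measuring the volume of the set of admissible trajectories.

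**Assumption 1.** We have $f(x)=Ax$ and $g(x)=B$. The set $\mathcal X$ is a symmetric convex body, and $\rho\le u_{\max}$.

The last condition is weaker than the authority assumption of [1].

A set $\mathcal S$ of sequences in $\mathbb R^m$ *absorbs* the sets $D_0,D_1,\dots$ if there are maps $\kappa_t$ such that the sequence

$$v_t=\kappa_t(w_0,\dots,w_{t-1})+w_t$$

belongs to $\mathcal S$ whenever $w_t\in D_t$ for all $t$. We use two elementary facts.

- *Superposition.* If $\mathcal S$ absorbs $(D_t)$ and $\mathcal S'$ absorbs $(D'_t)$, then $\mu\mathcal S+\mu'\mathcal S'$ absorbs $(\mu D_t+\mu'D_t')$ for $\mu,\mu'\ge0$. Indeed, each disturbance can be split between the two strategies after it has been observed.
- *Symmetrization.* Suppose that $\mathcal S$ is symmetric and convex and that the $D_t$ are symmetric. Then $\kappa_t(w)$ may be replaced by $(\kappa_t(w)-\kappa_t(-w))/2$, so that zero disturbances produce zero inputs.

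Fix a unit vector $a\in\mathbb R^m$, and let $L$ be the segment from $-a$ to $a$. Write $v_t=(v_t',v_t'')$ in orthonormal coordinates, where $v_t''\in\mathbb R$ is the coordinate along $a$. For a compact convex set $\mathcal S\subset(\mathbb R^m)^T$, define

$$\Phi(\mathcal S):=\int dv_0'\,\max_{v_0''}\int dv_1'\,\max_{v_1''}\cdots\int dv_{T-1}'\,\max_{v_{T-1}''}\ \mathbf 1_{\mathcal S}(v).$$

For a convex body, put $\Psi(\mathcal S):=\operatorname{vol}(\mathcal S)/\Phi(\mathcal S)$. An integral over $\mathbb R^0$ means evaluation, so $\Psi$ is just the volume when $m=1$. Let $\alpha_1:=1$ and $\alpha_m:=em$ for $m\ge2$.

**Lemma 5.** *Let $\mathcal S\subset(\mathbb R^m)^T$ be a convex body.*

*(i) If $\mathcal S$ absorbs $(s_tL)_{t<T}$, where $s_t\ge0$, then $\prod_t(2s_t)\le\alpha_m^T\,\Psi(\mathcal S)$.*

*(ii) There are numbers $s_t>0$ such that $\mathcal S$ absorbs $(s_tL)_{t<T}$ and $\prod_t(2s_t)\ge e^{-T}\,\Psi(\mathcal S)$.*

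Volume obstructions such as (i) are familiar from control under data rate constraints [12]. In the converse (ii), it is essential that the $s_t$ do not depend on the disturbances. Its proof is a backward recursion on sets [13] that discards short chords, an operation also used in vector balancing [14]. The constant $e$ comes from a known inequality for monotone hazard rates [15].

For the system $x_{t+1}=Ax_t+Bv_t$ with $x_0=0$, put $\mathcal Z:=\mathcal X\times2\mathbb U$ and

$$\mathcal S_T^\lambda:=\{(v_t)_{t<T}:(x_t,v_t)\in\lambda^t\mathcal Z\ \text{ for all }t<T\},\qquad\lambda\ge1 .$$

For finite $T$ this is a symmetric convex body. Let $w_a$ be the supremum of those $w$ for which $\mathcal S^1_\infty$ absorbs the constant sequence $wL$. The next three lemmas are stated under Assumption 1.

**Lemma 6.** $\displaystyle 2e\,w_a\ge\limsup_{T\to\infty}\Psi(\mathcal S_T^1)^{1/T}$.

**Lemma 7.** $\Psi(\mathcal S_T^\lambda)\le\lambda^{dT+T(T-1)/2}\,\Psi(\mathcal S_T^1)$.

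**Lemma 8.** *Suppose that $\rho$ is $q$-tolerable. Let $1\le k\le q$, $k\le T<\infty$ and $0<b<\rho/\sqrt k$. Then $\mathcal S_T^1$ absorbs the sequence that equals $bL$ for $t<k$ and $\{0\}$ afterwards.*

## V. Algorithm and optimality

**Algorithm 1** (Minimax control with distributed adaptation)

Initialize $K_0=\mathbf 0$ at the agent, and $G_0=\mathbf 0$ and $r_0=\rho$ at the centralized controller. For each $t$:

1. The agent computes $u_t^a$ and $\sigma_t$, and transmits $(x_t,u_t^a,\sigma_t)$.
2. The centralized controller chooses $u_t\in\mathbb U$ satisfying (6) at $(x_t,G_t,r_t)$ with $(p,\sigma)=(-u_t^a,\sigma_t)$. It returns $u_t^m=u_t-u_t^a$.
3. The agent applies $u_t^m+u_t^a$. Once $x_{t+1}$ is available, both sides compute $\tilde u_t$ from (3).
4. The agent updates $K_t$ by (4). The centralized controller updates $(G_t,r_t)$ by (5) with $\xi=\xi_t$.

**Theorem 1.** *Under (1-a)–(1-d), for every lower semicontinuous stage cost $c\ge0$ and every $x_0$,*

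$$J^\star(x_0,\rho)=V(x_0,\mathbf 0,\rho).$$

*Algorithm 1 incurs at most this cost for every feature basis and every $W$ with $\|W\|_F\le\rho$.*

*Proof.* By Lemma 1, the pair $(-u_t^a,\sigma_t)$ is admissible and $W\phi(x_t)=-u_t^a+\sigma_t\xi_t$. Inductively, $r_t^2=\rho^2-\operatorname{tr}G_t$, and $\operatorname{tr}G_{t+1}\le\rho^2$ gives $\|\xi_t\|\le r_t$. The closed loop is therefore a play of the game (5). Step 2 is feasible by Lemma 3, and summing (6) bounds the total cost by $V(x_0,\mathbf 0,\rho)$. Lemma 4 gives the reverse inequality for $J^\star$. ∎

*Remark 2.* Take $c=0$ on $\mathcal X$ and $c=\infty$ elsewhere, so that $V$ takes only the values $0$ and $\infty$. Then exactly one of two things happens. Either Algorithm 1 satisfies the constraints for every basis, or there is a basis on which every controller violates them for some admissible $W$. Convergence is covered as well. If $c(x,u)\ge x^\top Qx$ with $Q\succ0$ and $J^\star$ is finite, then Algorithm 1 gives $x_t\to0$.

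*Remark 3.* For several non-interacting agents with a joint cost or joint constraints, the game keeps one pair $(G,r)$ for each agent. Lemma 1 and the construction in Lemma 4 are applied to each agent separately, and the proof of Theorem 1 is otherwise unchanged.

**Theorem 2.** *Let (1-a)–(1-d) and Assumption 1 hold. If $\rho$ is $q$-tolerable, then*

$$\rho\le C_m\,\frac{d}{\sqrt{\min\{q,d\}}}\;w_{\rm rob},\tag{7}$$

*where $C_1=30$ and $C_m=140\,m^{3/2}$ for $m\ge2$.*

*Proof.* Put $k=\min\{q,d\}$ and $\lambda=1+1/d$. Fix a unit vector $a$, a number $0<b<\rho/\sqrt k$ and a horizon $T\ge k$.

Start a copy of the strategy of Lemma 8 at every time $j\ge0$. Give the copies the weights $\mu_0=1$ and $\mu_j=\lambda^j-\lambda^{j-1}$. The copies started by time $t$ have total weight $\lambda^t$. Those still in their first $k$ steps have total weight at least $\lambda^t(1-\lambda^{-k})$. By superposition, $\mathcal S_T^\lambda$ absorbs $(\lambda^twL)_{t<T}$, where

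$$w:=b(1-\lambda^{-k})\ge\frac{bk}{d+k}\ge\frac{bk}{2d}.$$

Lemmas 5(i) and 7 now give

$$(2w)^T\lambda^{T(T-1)/2}\le\alpha_m^T\,\Psi(\mathcal S_T^\lambda)\le\alpha_m^T\,\lambda^{dT+T(T-1)/2}\,\Psi(\mathcal S_T^1).$$

The factors $\lambda^{T(T-1)/2}$ cancel, and $\lambda^d\le e$. Taking $T$-th roots and using Lemma 6 yields $w\le e^2\alpha_mw_a$. Letting $b\uparrow\rho/\sqrt k$, we obtain

$$w_a\ge\bar w:=\frac{\rho\sqrt k}{2e^2\alpha_m\,d}\qquad\text{for every unit vector }a.$$

If $m=1$, then $\mathcal S_\infty^1$ absorbs every ball of radius less than $\bar w$. If $m\ge2$, average the strategies for the $2^m$ vectors $a\in\{\pm m^{-1/2}\}^m$. At a unit vector $\theta$, the average of the corresponding segments $L$ has support function $\mathbb E|\theta^\top a|$. Since $\mathbb E|\theta^\top a|^2=1/m$ and $\mathbb E|\theta^\top a|^4\le3/m^2$, Hölder's inequality gives $\mathbb E|\theta^\top a|\ge1/\sqrt{3m}$. Hence $\mathcal S_\infty^1$ absorbs every ball of radius less than $\bar w/\sqrt{3m}$.

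Finally, scale the strategy and the disturbances by one half. Then $x_t\in\mathcal X$ and $v_t\in\mathbb U$. Since $w_t=0$ is always possible, the control $u_t=\kappa_t$ also lies in $\mathbb U$. Past disturbances can be recovered from the states because $B$ has rank $m$, so the strategy is a controller. Thus $w_{\rm rob}\ge\bar w/2$ for $m=1$, and $w_{\rm rob}\ge\bar w/(2\sqrt{3m})$ otherwise. As $4e^2<30$ and $4\sqrt3\,e^3<140$, (7) follows. ∎

*Remark 4.* The factor in (7) does not depend on $A$, on $B$ or on the shape of $\mathcal X$. No stability or decay rate is assumed. The theorem concerns guarantees for all bases of a given size, and a particular basis may allow more.

*Remark 5.* For a single input, Lemmas 5(i) and 6 give a volume formula for robust control:

$$2w_a\le\limsup_{T\to\infty}\operatorname{vol}(\mathcal S_T^1)^{1/T}\le2e\,w_a .$$

Their proofs use only that $\mathcal Z$ is a symmetric convex body. The largest matched disturbance that feedback can absorb within such a constraint is therefore determined, up to a factor $e$, by the growth rate of the volume of admissible trajectories.

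## VI. Examples

The first example shows that (7) is sharp in $d$ and $q$. The second shows that it needs linear nominal dynamics. In both we take $u_{\max}=3$ and $\rho\le1$, so the authority assumption of [1] holds. We write $v_t$ for the sum of the control and the uncertainty.

**Example 1.** Let $d\ge m$ and $n=d-m+1$. The first $n$ states store the last $n$ values of the first component of $v$. The other $m-1$ states store the most recent values of the remaining components. Let

$$\mathcal X=\Big\{x:\ \sum_{i\le n}|x^{(i)}|\le1,\quad|x^{(i)}|\le1\ \text{ for }i>n\Big\}.$$

Against any controller, a disturbance of size $w$ can be aligned with the first component of the control. The sum above then reaches $nw$ after $n$ steps. Conversely, zero control tolerates $w=1/n$. Hence $w_{\rm rob}=1/n$.

Now let $k=\min\{q,d\}$ and $\rho=1/\sqrt k$. Apply $u_t=u_t^a$, so that $v_t=\tilde u_t$. If $q\ge d$, use (4). If $q<d$, use (4) with $P_t$ replaced by the projection onto the span of all earlier features. The identity $K_t=-WP_t$, and with it Lemma 1, still holds, and now $\sigma_t>0$ at most $q$ times.

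In both cases $\|u_t\|\le1$ and $\sum_t\|v_t\|^2\le1/k$, and at most $k$ of any $n$ consecutive $v_t$ are nonzero. The Cauchy–Schwarz inequality gives $x_t\in\mathcal X$. Thus $\rho$ is $q$-tolerable, and

$$\frac{\rho}{w_{\rm rob}}=\frac{d-m+1}{\sqrt{\min\{q,d\}}}.$$

Since $d-m+1\ge d/m$, this matches (7) up to a factor depending only on $m$. For one input, that factor is $30$.

**Example 2.** Let $m=1$, $0<\epsilon<1$, $\mathcal X=[-1,1]^2$ and

$$x^{(1)}_{t+1}=v_t,\qquad x^{(2)}_{t+1}=(1-\epsilon)x_t^{(2)}+\min\{(x_t^{(1)})^2,1\}.$$

The second state can be read as the temperature of a slowly cooling actuator. With $u_t=u_t^a$ and $\rho=1$, Lemma 1 gives $\sum_tv_t^2\le1$. Hence $\rho=1$ is $q$-tolerable for every $q$. An arbitrary disturbance of size $w$ can enforce $|v_t|\ge w$ at all times, so $w_{\rm rob}\le\sqrt\epsilon$. For Lipschitz nonlinear dynamics, the ratio is therefore unbounded even with two states.

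## VII. Epilogue

For guarantees that must hold for every feature basis, a deterministic controller with exact measurements gains nothing from centralizing the adaptation or from storing past features. Under Assumption 1 and with a fixed number of inputs, the best such guarantee exceeds the robust margin by at most order $\sqrt d$, and this order is attained.

We do not claim that the dependence on $m$ in (7) is sharp, or that $V$ can be computed efficiently. The law (4) divides by $\sigma_t^2$ and relies on exact measurements. The corresponding optimum under noise is left open.

## Appendix

*Proof of Lemma 1.* Suppose that $K_t=-WP$ for some orthogonal projection $P$. This holds at $t=0$ with $P=0$. The row space of $K_t$ lies in the range of $P$, so $K_t=K_tP_t=-WP_t$. Hence $\tilde u_t=W\nu_t$, which vanishes if $\sigma_t=0$. If $\sigma_t>0$, then

$$K_{t+1}=-W\big(P_t+\nu_t\nu_t^\top/\sigma_t^2\big).$$

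The matrix in parentheses is again an orthogonal projection, which completes the induction.

It follows that $G_t=WP_tW^\top\preceq WW^\top$. Since $K_t\nu_t=0$, we have $G_{t+1}=G_t+\xi_t\xi_t^\top$. Write the polar decomposition $K_t=G_t^{1/2}O$ with $\|O\|\le1$, and take $\eta_t=-OP_t\phi(x_t)$. Then $\|\eta_t\|^2+\sigma_t^2\le\|\phi(x_t)\|^2\le1$. The last two claims follow from $\|K_t\|\le\|W\|$ and $\sigma_t\le1$. ∎

*Proof of Lemma 2.* Let $\chi:\mathbb R\to\mathbb B^q$ be a smooth curve of period $l^2$ that visits every point of $\mathcal N$ and satisfies $\chi(\|x_0\|^2)=\phi_0$. Put $\phi(x)=\chi(\|x\|^2)$. If $\|z\|\ge l$, then $\max_\pm\|y\pm z\|^2\ge\|y\|^2+l^2$. So $\|x\|^2$ runs through a full period on the segment from $y-z$ to $y+z$. ∎

*Proof of Lemma 3.* Write $\xi=r\zeta$ with $\zeta\in\mathbb B^m$. The moves $(\eta,\sigma)$, $u$ and $\zeta$ then range over fixed compact sets, and (5) is continuous. Hence $\mathcal T_n$ preserves continuity. The functions $\mathcal T_n^j0$ increase with both $n$ and $j$. Their supremum $\tilde V=\sup_n\mathcal T_n^n0$ satisfies $\tilde V\le V$.

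Fix a state and an admissible pair, and consider the sets

$$\Big\{u\in\mathbb U:\ c_n(x,u)+\max_\xi(\mathcal T_n^n0)(x^+,G^+,r^+)\le\tilde V(x,G,r)\Big\}.$$

They are compact and decrease with $n$. They are nonempty because $\mathcal T_n^{n+1}0\le\tilde V$. A point of their intersection satisfies (6) with $\tilde V$ in place of $V$. In particular $\mathcal T\tilde V\le\tilde V$, so $\mathcal T^n0\le\tilde V$ for all $n$. Therefore $V=\tilde V$. ∎

*Proof of Lemma 4.* By Lemma 3, we can choose $T\ge1$ such that the functions $V_j:=\mathcal T_T^j0$ satisfy $V_T(x_0,\mathbf 0,\rho)>\gamma$. For a *position* $y=(x,G,r,p,\sigma)$, put $Q_0(y):=0$ and

$$Q_j(y):=\min_{u\in\mathbb U}\ \max_{\|\xi\|\le r}\ \big[c_T(x,u)+V_{j-1}(x^+,G^+,r^+)\big].$$

These functions are continuous, and $V_j$ is the maximum of $Q_j$ over admissible pairs.

*The basis.* Let $\mathcal C$ be the compact set of states reachable from $x_0$ in at most $T$ steps when the sum of control and uncertainty lies in $\mathbb U+\rho\mathbb B^m$. By (1-b), $g_0:=\min_{x\in\mathcal C}\|g(x)\mathbf e_1\|>0$. Take $q=T+1$ and $0<\epsilon<\min\{1/2,\rho/\sqrt T\}$.

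Let $(0,\bar\sigma)$ be a maximizing pair for $V_T(x_0,\mathbf 0,\rho)$. Let $\mathcal N\subset\mathbb B^q$ be a finite $\epsilon$-net of $\mathbb B^q$. Apply Lemma 2 with $l=\epsilon^2g_0$ and $\phi_0=\max\{\bar\sigma,\epsilon\}\mathbf e_1$. The resulting basis does not depend on the controller.

*The weights.* Fix a controller. We construct $W$ along with the trajectory, starting from $W_0=\mathbf 0$ and $r_0=\rho-\sqrt T\epsilon$. Write $\phi_t=\phi(x_t)$, and let $\Pi_t$ be the orthogonal projection onto the span of $\phi_0,\dots,\phi_{t-1}$. We maintain

$$W_t=W_t\Pi_t,\qquad\hat\sigma_t:=\|(I-\Pi_t)\phi_t\|\ge\epsilon .$$

Put $n_t=(I-\Pi_t)\phi_t/\hat\sigma_t$ and $y_t=(x_t,W_tW_t^\top,r_t,W_t\phi_t,\hat\sigma_t)$.

At time $t<T$ the controller chooses $u_t$. Let $\xi_t^*$ be a maximizing reply to $u_t$ in the definition of $Q_{T-t}(y_t)$, and let $(x^*,G^*,r_{t+1})$ be the resulting state. Let $(p^*,\sigma^*)$, with $p^*=(G^*)^{1/2}\eta^*$, be a maximizing pair for $V_{T-t-1}$ at that state. The position $y^*=(x^*,G^*,r_{t+1},p^*,\sigma^*)$ satisfies

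$$Q_{T-t}(y_t)\le c_T(x_t,u_t)+Q_{T-t-1}(y^*).\tag{8}$$

We first find a feature that nearly realizes this pair. The matrix $W^*=W_t+\xi_t^*n_t^\top$ satisfies $W^*W^{*\top}=G^*$. Write $W^*=(G^*)^{1/2}O$, where $O$ is the partial isometry from the row space of $W^*$ onto its range. Since $\Pi_{t+1}$ has rank at most $T<q$, there is a unit vector $n$ orthogonal to its range. Then $\phi^*=O^\top\eta^*+\sigma^*n$ lies in $\mathbb B^q$, and

$$W^*\phi^*=p^*,\qquad\|(I-\Pi_{t+1})\phi^*\|=\sigma^*.$$

Choose $\hat\phi\in\mathcal N$ within distance $\epsilon$ of $(1-2\epsilon)\phi^*+2\epsilon n$. Then $\|\hat\phi-\phi^*\|\le5\epsilon$ and $\|(I-\Pi_{t+1})\hat\phi\|\ge\epsilon$.

Next we make this feature occur. For $s\in[-1,1]$, set

$$W_{t+1}=W^*+s\epsilon\,\mathbf e_1n_t^\top,$$

$$x_{t+1}=f(x_t)+g(x_t)(u_t+W_{t+1}\phi_t)=x^*+s\epsilon\hat\sigma_t\,g(x_t)\mathbf e_1 .$$

The $n_t$ are orthonormal and $\sum_t\|\xi_t^*\|^2\le r_0^2$. Hence $W^*$ and $W_{t+1}$ have Frobenius norm at most $r_0+\sqrt T\epsilon=\rho$, and all states remain in $\mathcal C$. As $s$ varies, $x_{t+1}$ therefore traces a segment of length at least $2l$. By Lemma 2, we can choose $s$ so that $\phi(x_{t+1})=\hat\phi$. Both maintained properties then hold at time $t+1$.

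*The cost.* Let $W=W_T$. Every increment after $W_{t+1}$ annihilates $\phi_t$, so $W\phi_t=W_{t+1}\phi_t$. The trajectory we have built is thus the closed-loop trajectory of (1) for the constant matrix $W$.

All the positions above lie in a compact set that depends neither on $\epsilon$ nor on the controller. At each step $y_{t+1}-y^*=O(\epsilon)$, with a constant that is also independent of both. Likewise, $y_0$ is within $O(\epsilon)$ of $(x_0,\mathbf 0,\rho,0,\bar\sigma)$. Summing (8) and using uniform continuity gives

$$\sum_{t<T}c(x_t,u_t)\ge V_T(x_0,\mathbf 0,\rho)-o(1)\qquad\text{as }\epsilon\to0,$$

uniformly over controllers. For small $\epsilon$, the right side exceeds $\gamma$. ∎

The remaining proofs use Prékopa's theorem [16]: integrating a log-concave function over some of its variables gives a log-concave function of the others. Consequently, the class of bounded, compactly supported, upper semicontinuous log-concave functions is closed under partial integration, with semicontinuity preserved by Fatou's lemma. This class is also closed under partial maximization and under multiplication by indicators of closed convex sets. In particular, the maxima defining $\Phi$ exist.

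*Proof of Lemma 5.* (i) Let $\mathcal R$ and $\mathcal A$ be nonempty compact convex sets, and suppose that $\mathcal A$ absorbs $(s_tL)_{t<T}$. We claim that

$$\operatorname{vol}(\mathcal R+\mathcal A)\ge\Phi(\mathcal R)\prod_{t<T}(2s_t).\tag{9}$$

We use induction on $T$, the case $T=0$ being trivial. Denote by $\mathcal R[v]$ the section of $\mathcal R$ at $v_0=v$. For each $v'$ over which $\mathcal R$ has a point, choose $v=(v',v'')$ with a nonempty section that maximizes $\Phi(\mathcal R[v])$. For $|\tau|\le s_0$, the section of $\mathcal R+\mathcal A$ at $v+\kappa_0+\tau a$ contains $\mathcal R[v]+\mathcal A[\kappa_0+\tau a]$. The second summand absorbs $(s_tL)_{t\ge1}$. By induction, the section has volume at least $\Phi(\mathcal R[v])\prod_{t\ge1}(2s_t)$. Integrating over $\tau$ and then over $v'$ proves (9). No measurability of the strategy is needed.

Apply (9) to $\mathcal R=(1-1/m)\mathcal S$ and to $\mathcal A=\mathcal S/m$, which absorbs $(s_tL/m)_{t<T}$. For $m=1$, this is the assertion. For $m\ge2$, use that $\Phi$ is homogeneous of degree $(m-1)T$ and that $(1-1/m)^{m-1}\ge1/e$.

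(ii) We first prove a scalar inequality. Let $H$ be a function on $[0,\infty)$ in the class above, with positive integral, and let $\bar s>0$ maximize $sH(s)$. The concave function $\log H(s)$ lies below $\log H(\bar s)-\log(s/\bar s)$ and touches it at $\bar s$. It therefore lies below the tangent at that point, that is, $H(s)\le H(\bar s)e^{1-s/\bar s}$. Integration gives

$$\int_0^\infty H\le e\,\bar sH(\bar s).\tag{10}$$

We now construct, backwards in time, compact convex sets $\mathcal R_t\subset(\mathbb R^m)^t$ and functions $h_t$ in the class above. Each $h_t$ will vanish outside $\mathcal R_t$ and have positive integral. Start with $\mathcal R_T=\mathcal S$ and $h_T=\mathbf 1_{\mathcal S}$.

Given $\mathcal R_{t+1}$ and $h_{t+1}$, write $y=(v_0,\dots,v_{t-1},v_t')$ and $\bar h(y)=\max_{v_t''}h_{t+1}(y,v_t'')$. For $s\ge0$, let $Y_s$ be the set of $y$ over which $\mathcal R_{t+1}$ contains a segment of length $s$ in the direction of $v_t''$. The set $\{(y,s):y\in Y_s\}$ is compact and convex. Hence $H(s):=\int_{Y_s}\bar h$ belongs to the class above. By Fubini's theorem, $\int_0^\infty H$ is the integral of $\bar h(y)$ times the length of the chord over $y$. This is at least $\int h_{t+1}$.

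Let $2s_t$ maximize $sH(s)$. Let $\mathcal R_t$ be the projection of $Y_{2s_t}$ onto $(v_0,\dots,v_{t-1})$, and put $h_t=\int\mathbf 1_{Y_{2s_t}}\bar h\,dv_t'$. By (10),

$$2s_t\int h_t\ge e^{-1}\int h_{t+1}.$$

At the end, $h_0$ is a positive number. It is at most $\Phi(\mathcal S)$, because omitting the indicators $\mathbf 1_{Y_{2s_t}}$ gives exactly $\Phi(\mathcal S)$. Multiplying the inequalities proves the bound on $\prod_t(2s_t)$.

Finally, over every point of $\mathcal R_t$, the set $\mathcal R_{t+1}$ contains a translate of $s_tL$. Choosing $\kappa_t$ as its midpoint keeps the sequence in $\mathcal R_{t+1}$. So $\mathcal S$ absorbs $(s_tL)_{t<T}$. ∎

*Proof of Lemma 6.* Apply Lemma 5(ii) to $\mathcal S_T^1$ and symmetrize the strategy. The final state $x_T$ lies in the reachable subspace of $(A,B)$ and in the bounded set $A\mathcal X+2B\mathbb U$. It can therefore be returned to zero in $d$ steps by inputs linear in $x_T$. During this return $(x_t,v_t)\in\Lambda\mathcal Z$, for a constant $\Lambda$ independent of $T$. Extend the strategy by this return and by zero inputs afterwards.

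Start a copy of the extended strategy at every integer time greater than $-T$. Before time zero all copies receive zero disturbances, so they are at rest at time zero. At each time $t\ge0$ there is one copy of each age $0,\dots,T-1$, and at most $d$ copies are returning. Their sum stays in $(T+d\Lambda)\mathcal Z$ and absorbs $(\sum_js_j)L$ at every step. By scaling and the inequality of arithmetic and geometric means,

$$2w_a\ge\frac{\sum_j2s_j}{T+d\Lambda}\ge\frac{T}{T+d\Lambda}\,e^{-1}\,\Psi(\mathcal S_T^1)^{1/T}.$$

Let $T\to\infty$. ∎

*Proof of Lemma 7.* We pass from $\mathcal S_T^1$ to $\mathcal S_T^\lambda$ in stages $\tau=1,\dots,T-1$. Stage $\tau$ dilates by $\lambda$ all constraints at times $t\ge\tau$. Let $\mathcal S$ and $\mathcal S'$ be the bodies before and after one stage.

The constraints before time $\tau$ confine $(v_t)_{t<\tau}$ to a symmetric convex body $E$. The later constraints confine $(x_\tau,(v_t)_{t\ge\tau})$ to a symmetric convex body $F$ in the case of $\mathcal S$, and to $\lambda F$ in the case of $\mathcal S'$.

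Push Lebesgue measure on $E$ forward by the linear map to $x_\tau$. The result has an even log-concave density $h$ on a subspace of dimension $d'\le d$, and so $h(\lambda x)\le h(x)$. With $x$ ranging over that subspace,

$$\operatorname{vol}(\mathcal S')=\int_{\lambda F}h(x)\,dx\,dv=\lambda^{d'+m(T-\tau)}\int_Fh(\lambda x)\,dx\,dv\le\lambda^{d+m(T-\tau)}\operatorname{vol}(\mathcal S).$$

Next, fix a past in $E$ that leads to $x_\tau=x$, and let $F[x]$ be the section of $F$ at $x$. Over this past, $\mathcal S$ has section $F[x]$ and $\mathcal S'$ has section $\lambda F[x/\lambda]$. The function $x\mapsto\Phi(F[x])$ is even and log-concave. Hence

$$\Phi(\lambda F[x/\lambda])=\lambda^{(m-1)(T-\tau)}\,\Phi(F[x/\lambda])\ge\lambda^{(m-1)(T-\tau)}\,\Phi(F[x]).$$

Applying the remaining maxima and integrals gives $\Phi(\mathcal S')\ge\lambda^{(m-1)(T-\tau)}\Phi(\mathcal S)$. Therefore $\Psi(\mathcal S')\le\lambda^{d+T-\tau}\Psi(\mathcal S)$. Multiplying over the stages proves the lemma. ∎

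*Proof of Lemma 8.* Choose $b<b'<\rho/\sqrt k$ and $0<\epsilon\le\rho/\sqrt k-b'$. Apply Lemma 2 with $\mathcal N=\{\mathbf e_1,\dots,\mathbf e_k\}$, $\phi(0)=\mathbf e_1$ and $l=\epsilon\|Ba\|$. Since $\rho$ is $q$-tolerable, some controller satisfies the constraints for this basis. We run it on a simulated state $\hat x_t$ with $\hat x_0=0$, choosing the columns of $W$ one at a time.

At time $t<k$, suppose that $\phi(\hat x_t)=\mathbf e_{t+1}$. Let $u_t$ be the simulated control, and play $\kappa_t=u_t$. After observing $w_t\in b'L$, set

$$W\mathbf e_{t+1}=w_t+\epsilon_ta,\qquad|\epsilon_t|\le\epsilon .$$

If $t+1<k$, Lemma 2 lets us choose $\epsilon_t$ so that $\phi(\hat x_{t+1})=\mathbf e_{t+2}$. Otherwise take $\epsilon_t=0$. Set the last $q-k$ columns to zero. Then $\|W\|_F\le\sqrt k\,(b'+\epsilon)\le\rho$. From time $k$ onwards $W$ is known, and we play $\kappa_t=u_t+W\phi(\hat x_t)$.

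The simulation is a trajectory of (1) for an admissible $W$, so $\hat x_t\in\mathcal X$. Since $\rho\le u_{\max}$, its total inputs $\hat v_t=u_t+W\phi(\hat x_t)$ lie in $2\mathbb U$. Hence $(\hat v_t)_{t<T}\in\mathcal S_T^1$.

The sequence $v_t=\kappa_t+w_t$ differs from $\hat v_t$ by at most $\epsilon$ in each entry. The origin is an interior point of $\mathcal S_T^1$, so for small $\epsilon$ we have $(v_t)_{t<T}\in(b'/b)\mathcal S_T^1$ for all such disturbances. Scaling by $b/b'$ completes the proof. ∎
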